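# Minimax Rates for Distributed Learning in Few Rounds: How Many Machines Can $R$ Rounds Support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization is a major cost of distributed learning, so one would like to match centralized accuracy after only a few rounds of communication. We determine what each round achieves when $m$ machines hold $n$ i.i.d. samples each and the loss is convex, smooth and Lipschitz. For every fixed number of rounds $R$, the dimension-free minimax excess risk is of order
$$\frac1{\sqrt{mn}}+\frac1{n^{1-2^{-R-1}}}.$$
Thus $R$ rounds attain the centralized rate exactly when $m\lesssim n^{1-2^{-R}}$, and $m=n$ machines need $\log_2\log_2 n\pm O(1)$ rounds. These statements follow from a formula that is tight up to absolute constants for all $m$, $n$ and $R$.

The upper bound is attained by a single-pass method that sends two vectors per machine and round. The lower bound covers arbitrary randomized protocols, with unlimited local computation and messages of any length subexponential in the dimension. As a consequence, we determine when the "ideal" method asked for by Wang, Wang and Srebro (2017) exists: optimal sample size, linear speedup, constant memory and constant communication are jointly achievable if and only if $m\le n^{1-\Omega(1)}$.

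**Keywords:** Distributed Learning, Stochastic Convex Optimization, Round Complexity, Minimax Rates, Algorithmic Stability

## 1 Introduction

Large datasets are usually stored on many machines, and these machines compute much faster than they synchronize. A learning method may therefore be allowed a great deal of local work but only two or three exchanges of messages.

In the standard formulation, each of $m$ machines holds $n$ independent samples from an unknown distribution $\mathcal D$. Given a convex loss $f(w;z)$, the machines seek a point $\hat w$ in the unit ball $\mathcal W\subset\mathbb R^d$ with small excess risk
$$F(\hat w)-\min_{w\in\mathcal W}F(w),\qquad F(w):=\mathbb E_{z\sim\mathcal D}f(w;z).$$
In this introduction, the Lipschitz and smoothness constants of the loss equal one.

The two extremes are classical. Without communication, the best excess risk has order $n^{-1/2}$. With unrestricted communication, it has order $N^{-1/2}$, where $N=mn$.

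Much less is known about a small positive number of rounds. Averaging local solutions once can be no better than using one of them (Shamir et al., 2014). Arjevani and Shamir (2015) showed that every communication-efficient one-round protocol can fail in this way if the local objectives are merely similar. They noted that their bounds do not cover randomly partitioned data, and they asked for multi-round lower bounds without structural assumptions on the algorithm. Wang et al. (2017), following Shamir and Srebro (2014), asked for an *ideal* method: one with optimal sample size, running time $O(N/m)$, and constant or nearly constant communication and memory.

Round bounds that hide logarithmic factors do not distinguish one round from $\log n$ rounds. Yet for $m\le n$, the entire transition from local to centralized accuracy happens in this range. We therefore ask for the best excess risk after *exactly* $R$ rounds.

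### 1.1 Main Contributions

1. We find the minimax excess risk for all $m,n,R$, up to absolute constants (Corollary 8). For fixed $R$, each round halves the gap between the exponent of $n$ and its limit $-1$:

   | Rounds | Excess risk for large $m$ | Largest order of $m$ with risk $O(N^{-1/2})$ |
   |---|---|---|
   | $0$ | $n^{-1/2}$ | $1$ |
   | $1$ | $n^{-3/4}$ | $n^{1/2}=N^{1/3}$ |
   | $2$ | $n^{-7/8}$ | $n^{3/4}=N^{3/7}$ |
   | $3$ | $n^{-15/16}$ | $n^{7/8}=N^{7/15}$ |

2. We show that $m=n^\alpha$ machines, for fixed $0<\alpha<1$ and large $n$, need exactly $\lceil\log_2\frac1{1-\alpha}\rceil$ rounds to reach the centralized rate. For every $m\le n$, we determine the number of rounds up to an additive constant. This also decides when the ideal method exists.

3. Our protocol uses *private anchors*. Each machine reports a gradient at its own iterate, and the receivers use a randomly chosen reported iterate for variance reduction. This saves the round otherwise spent agreeing on a common anchor, and the saving changes the exponent of $n$.

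4. Our lower bound embeds pointer chasing in a smooth convex loss with i.i.d. samples. Smoothness allows the weight of each step of the chase to be about the square root of the force carried by the preceding step. This produces the exponent $2^{-R}$.

### 1.2 Related Work

Zhang et al. (2013) and Jordan et al. (2019) analyze averaging and iterative refinement under strong convexity and higher-order smoothness. Salehkaleybar et al. (2021) prove one-shot lower bounds for a server that holds no data. DANE (Shamir et al., 2014) and DiSCO (Zhang and Xiao, 2015) exploit the similarity of local Hessians.

The closest upper bounds are those of Lee et al. (2015). With the usual regularization of order $N^{-1/2}$, their distributed SVRG takes $O(1/(1-\alpha))$ rounds for $m=n^\alpha$ and $O(\log n)$ rounds for $m=n$. Our bounds are exponentially smaller in both cases. They also obtain $\tilde O(1+(m/n)^{1/4})$ rounds by acceleration, and prove a lower bound, up to logarithmic factors, for a class of first-order methods on the empirical objective. For least squares, Wang et al. (2017) obtain a tradeoff in which memory times communication is about $N/m$. Woodworth et al. (2021) and Novoselov et al. (2026) study oracle models with a limited number of local calls. Their lower bounds do not apply to unlimited local computation.

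Several of our ingredients are known. The local routine combines SVRG (Johnson and Zhang, 2013), in the streaming form of Frostig et al. (2015), with the coupling of Allen-Zhu (2017) as simplified by Zhou et al. (2018). Control variates evaluated at many points appear in SAGA (Defazio et al., 2014). A doubly logarithmic initial phase for finite sums on one machine was found by Song et al. (2020). Our stability step uses the non-expansiveness argument of Hardt et al. (2016).

On the lower bound side, we use maxima over exponentially many nearly orthogonal directions, as in Feldman (2016). The information argument draws on pointer chasing (Nisan and Wigderson, 1993) and on the hide-and-seek problem of Shamir (2014). Assadi et al. (2019) prove round lower bounds for low-dimensional linear programs with adversarially split constraints.

### 1.3 Paper Organization

Section 2 defines the model and the rate. Section 3 states the upper and lower bounds and derives their consequences. Section 4 describes limitations and open questions. The longer proofs are in Appendices A and B.

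## 2 Problem Setup

*Notation.* Norms are Euclidean, $[k]=\{1,\dots,k\}$, and $\mathcal P_{\mathcal W}$ is the projection onto the unit ball $\mathcal W$. Other radii reduce to this one by rescaling. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $w_\star$ for a minimizer of $F$ over $\mathcal W$, $F_\star=F(w_\star)$, and $\mathrm{TV}$ for total variation distance.

*Communication model.* We follow Arjevani and Shamir (2015).

**Definition 1 (Protocol).** An $(R,B)$-protocol has $R\ge0$ rounds. In each round, all machines simultaneously broadcast a string in $\{0,1\}^B$. A message is an arbitrary function of the sender's samples, the messages of earlier rounds, and shared or private randomness. After the last round, machine 1 computes the output from the messages, its own samples and the randomness.

The protocol knows the loss and the parameters below, but not $\mathcal D$. Delivering the output to a server without data costs one further round.

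*Regularity conditions.*

**Assumption 1 (Losses).** Each $f(\cdot;z)$ is convex with $H$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f(w;z)\|\le L$ for $w\in\mathcal W$. The parameters satisfy
$$1\le A\le n,\qquad\text{where } A:=L\sqrt n/H.$$

The last condition says that $n^{-1/2}\le H/L\le n^{1/2}$. It holds for every $n$ if $L=H$, and for all large $n$ if $L$ and $H$ are fixed.

**Assumption 2 (Bandwidth).** The message length $B=B(d)$ is at least $C_1d\log(2mnd)$ for a large absolute constant $C_1$, and $\log B(d)=o(d)$ as $d\to\infty$.

*Minimax risk and rate.* We study
$$\mathcal E(m,n,R):=\sup_d\ \sup_f\ \inf_{(R,B(d))\text{-protocols}}\ \sup_{\mathcal D}\ \mathbb E\,[F(\hat w)-F_\star],$$
where $f$ ranges over the losses in Assumption 1. Put
$$\zeta:=\frac L{\sqrt{mn}},\qquad A_r:=A^{2^{-r}},\qquad J:=\max\big(\{0\}\cup\{r\in[R]:A_r\ge8\}\big),\qquad K:=R+1-J.$$
Thus $K=1$ until $R$ reaches about $\log_2\log_2(2A)$. After that, $K$ grows by one with each round.

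## 3 Main Results

### 3.1 Analyses of Two Protocols

#### 3.1.1 Warm Up: One Local Epoch and Its Stability

Both protocols use the same local routine. An *epoch* takes anchors $x_1,\dots,x_k\in\mathcal W$ with mean $\bar x$, a vector $\hat g$, a starting point $w_0\in\mathcal W$, and parameters $(\tau,\eta,\nu)$. For $t=0,\dots,\nu-1$, it draws an unused local sample $z_t$ and an independent uniform index $I_t\in[k]$, and sets
$$y_t=(1-\tau)\bar x+\tau w_t,\qquad w_{t+1}=\mathcal P_{\mathcal W}\Big(w_t-\eta\big[\nabla f(y_t;z_t)-\nabla f(x_{I_t};z_t)+\hat g\big]\Big).$$
With $y_\nu$ defined in the same way, it returns $x^+=\frac1\nu\sum_{t=1}^\nu y_t$ and $w^+=w_\nu$.

**Lemma 2 (One epoch).** *Fix the anchors and $w_0$, and let $\Phi=\frac1k\sum_iF(x_i)-F_\star$. Suppose that $\hat g=\frac1k\sum_i\nabla F(x_i)+e$, where $\mathbb Ee=0$, $\mathbb E\|e\|^2\le\sigma^2$, and $e$ is independent of $(z_t,I_t)_t$. If $0<\tau<1$ and $0<\eta\le\frac{1-\tau}{2H\tau}$, then*
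$$\mathbb EF(x^+)-F_\star\le(1-\tau)\Phi+\frac{\tau}{2\eta\nu}\Big(\|w_0-w_\star\|^2-\mathbb E\|w^+-w_\star\|^2\Big)+\tau\min\{2\sigma,\ \eta\nu\sigma^2\}.$$

*Proof.* The sampling noise is absorbed by the Bregman divergences between the anchors and $y_t$. The last term comes from the stability of the epoch with respect to $\hat g$. See Appendix B.1. ∎

The anchors need not be close to one another. Only their average excess risk matters.

#### 3.1.2 Private Anchors and the First Rounds

We use the following rounding rules throughout. Every point returned by a local routine is rounded coordinatewise toward zero, with mesh $\rho/\sqrt d$, where $\rho=(mn)^{-2}$. The point stays in $\mathcal W$ and moves by at most $\rho$. Every reported gradient is rounded randomly and without bias, with mesh $L/\sqrt{nd}$. This adds variance at most $L^2/n$. Two rounded vectors fit in $C_1d\log(2mnd)$ bits.

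> **Algorithm 1 (Private anchors).** Set
> $$\nu_r=\max\{1,\lfloor n2^{r-R-2}\rfloor\},\qquad \tau_r=1-\frac1{4A_r},\qquad \eta_r=\frac{1-\tau_r}{2H\tau_r}.$$
> Each machine $i$ runs $\nu_0$ steps of projected SGD from $0$ with step size $1/(L\sqrt{\nu_0})$, and calls its average iterate $x_i$. Then, for $r=1,\dots,R$:
>
> 1. Machine $i$ averages $\nabla f(x_i;z)$ over $\nu_r$ unused samples, obtaining $g_i$, and broadcasts $(x_i,g_i)$.
> 2. Each machine runs an epoch with anchors $x_1,\dots,x_m$, with $\hat g=\frac1m\sum_ig_i$ and $w_0=0$, and with parameters $(\tau_r,\eta_r,\nu_r)$. It replaces its own $x_i$ by $x^+$.
>
> Machine 1 outputs $x_1$.

In the *single-anchor variant*, only machine 1 runs SGD and the epochs. Before step 1, it broadcasts $x_1$, and all machines evaluate their gradients at that point.

**Theorem 3 (Performance of Algorithm 1).** *Let Assumption 1 hold, and suppose that $R=0$ or $2^{R+2}\le n$. Algorithm 1 uses $R$ rounds, one pass over the data, and $O(n)$ gradient evaluations per machine. Its output satisfies*
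$$\mathbb EF(\hat w)-F_\star\le64\Big(\zeta+\frac{HA_R}n\Big).$$
*The single-anchor variant has the same guarantee and stores $O(1)$ vectors per machine. It uses $2R$ rounds, each of which broadcasts or averages one vector.*

*Proof.* See Appendix B.2. ∎

#### 3.1.3 Acceleration in Later Rounds

The second term in Theorem 3 levels off at $H/n$. To go below this level, we run further epochs with decreasing $\tau$, each on a new machine.

**Theorem 4 (Upper bound for every $R$).** *Under Assumptions 1 and 2, for all $m,n\ge1$ and $R\ge0$,*
$$\mathcal E(m,n,R)\lesssim\zeta+\frac{HA_R}{nK^2}.$$

*Proof.* See Appendix B.3. ∎

### 3.2 Lower Bounds

We construct one loss and a family of distributions indexed by the paths of a tree. At each node of the true path, a sample reveals one symbol of a codeword that names the next node. A single machine sees too few symbols to identify that node, so it cannot tell which deeper parts of its data are relevant.

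*The code.* Fix $m,n,R,B$, and set
$$M=24n,\qquad\theta=M^{-1/2},\qquad\delta=\frac1{32(R+1)}.$$
Let $q$ be the least prime such that
$$q\ge M\qquad\text{and}\qquad\Lambda:=q^n\ge128\,(2m)^R\sqrt{RB}.\tag{1}$$
Let $\mathcal C\subset\mathbb F_q^M$ consist of the evaluations of all polynomials of degree below $6n$ at $M$ distinct points. Then $|\mathcal C|=\Lambda^6$. Distinct codewords agree in fewer than $M/4$ positions. Any $n+1$ coordinates of a uniform codeword are independent and uniform.

*The distributions.* The *nodes* at level $\ell\in\{0,\dots,R\}$ are the elements of $\mathcal C^\ell$. A sample is a table $z=(z_u)_u$ with one entry in $[M]\times\mathbb F_q$ for each node. For $c=(c_1,\dots,c_{R+1})\in\mathcal C^{R+1}$, write $c_{\le\ell}=(c_1,\dots,c_\ell)$.

Under $\mathcal D_c$, the entries of the table are independent. For $\ell=0,\dots,R$, the entry at $c_{\le\ell}$ is *planted*: it equals $(j,c_{\ell+1}(j))$ with $j$ uniform in $[M]$. All other entries are uniform.

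*The vectors.* Choose unit vectors $\phi_{u,b}\in\mathbb R^{d'}$, indexed by nodes $u$ and symbols $b\in\mathbb F_q$, whose pairwise inner products are at most $\delta$ in absolute value. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$. For a node $u$ and a codeword $c'$, define the unit vectors
$$v(u,c')=\theta\sum_{j=1}^M\mathbf e_j\otimes\phi_{u,c'(j)},\qquad\qquad\xi(u;z)=\mathbf e_j\otimes\phi_{u,b}\quad\text{when }z_u=(j,b).$$
We abbreviate $v(c_{\le\ell},c_{\ell+1})$ to $v(c_{\le\ell+1})$.

*The loss.* Write $w=(w^{(0)},\dots,w^{(R)})$, with blocks in $\mathbb R^{Md'}$. For $\ell=0,\dots,R$, set
$$\gamma=\frac{\theta H}{544K},\qquad s_\ell=\frac{2^{-\max\{J-\ell,\,0\}}}{\sqrt{2K}},\qquad a_\ell=\gamma s_\ell A_\ell.$$
For $p\in\mathcal C^R$, let $g_p(z)$ be the vector with blocks $a_\ell\psi_\ell(p,z)$, where
$$\psi_\ell(p,z)=\theta\,v(p_{\le\ell+1})-\xi(p_{\le\ell};z)\quad(\ell<R),\qquad\qquad\psi_R(p,z)=-\xi(p;z).$$
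Finally, define
$$f(w;z)=\min_x\Big\{\max_{p\in\mathcal C^R}\langle g_p(z),x\rangle+\frac H4\|w-x\|^2\Big\}+\frac{\theta\gamma A_R}4\|w^{(R)}\|^2,\tag{2}$$
and let $F_c$ be its expectation under $\mathcal D_c$.

**Lemma 5 (Validity and reduction to estimation).** *Let $1\le A\le n$. The construction fits in dimension $O\big(n^2(R+1)^5\log(2mnB)\big)$, and the loss (2) satisfies Assumption 1. For all $c$ and all $w\in\mathcal W$,*
$$F_c(w)-\min_{\mathcal W}F_c\ \ge\ \frac{\theta^2HA_R}{1088K^2}\Big(\Big\|\frac{w^{(R)}}{2s_R}-v(c)\Big\|^2-\frac34\Big).$$

*Proof.* See Appendix A.1. ∎

**Theorem 6 (Lower bound for estimating the last pointer).** *Let $c$ be uniform on $\mathcal C^{R+1}$, and give each machine $n$ independent samples from $\mathcal D_c$. Any vector $\hat v$ output by an $(R,B)$-protocol satisfies*
$$\mathbb E\|\hat v-v(c)\|^2\ge27/32.$$

*Proof.* We show that the first $r$ rounds barely depend on the planted entries at levels $r$ and beyond. At the end, machine 1 therefore knows essentially only its own $n$ symbols of $c_{R+1}$. See Appendix A.2. ∎

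**Theorem 7 (Lower bound for excess risk).** *Let $1\le A\le n$ and $d\ge C_2n^2(R+1)^5\log(2mnB)$, where $C_2$ is a large absolute constant. There is a loss satisfying Assumption 1 such that every $(R,B)$-protocol has, for some $\mathcal D$,*
$$\mathbb EF(\hat w)-F_\star\gtrsim\zeta+\frac{HA_R}{nK^2}.$$

*Proof.* It suffices to obtain each term separately and use the loss for the larger one. For the second term, ignore any extra coordinates and apply Lemma 5 and Theorem 6 with $\hat v=\hat w^{(R)}/(2s_R)$. Here we use $27/32>3/4$ and $\theta^2=1/(24n)$.

The first term is classical. Take $f(w;z)=-Lzw_1$, where $z\in\{\pm1\}$ has mean $\pm\epsilon$ and $\epsilon=1/(4\sqrt{mn})$. The two laws of the full dataset have KL divergence at most $3mn\epsilon^2=3/16$, so their total variation distance is below $1/2$. Averaged over the sign, the excess risk $L\epsilon(1\mp\hat w_1)$ has expectation at least $L\epsilon/2$. ∎

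### 3.3 Implications of the Main Results

Theorems 4 and 7 match.

**Corollary 8 (Minimax rate).** *Under Assumptions 1 and 2, for all $m,n\ge1$ and $R\ge0$,*
$$\mathcal E(m,n,R)\asymp\frac L{\sqrt{mn}}+\frac H{nK^2}\Big(\frac{L\sqrt n}H\Big)^{2^{-R}}.$$

From now on, let $L=H=1$ and $n\ge2$. If $n\ge64^{2^R}$, then $K=1$ and the rate is $(mn)^{-1/2}+n^{-1+2^{-R-1}}$. This gives the table in Section 1.1.

*One round helps on i.i.d. data.* With $m\ge\sqrt n$ machines, a single round improves the excess risk from $n^{-1/2}$ to $n^{-3/4}$, and no protocol improves it further. The one-round impossibility of Arjevani and Shamir (2015) for similar objectives thus does not carry over to this statistical setting.

*The number of rounds.* Fix a sufficiently large constant $C_0$. Let $R^\star(m,n)$ be the least $R$ for which $\mathcal E(m,n,R)\le C_0/\sqrt{mn}$.

**Corollary 9 (Round complexity).** *There is a constant $C$, depending only on $C_0$, for which the following hold.*

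1. *If $m\le n$, then $\Big|R^\star-\log_2\dfrac{\log n}{\log(2n/m)}\Big|\le C$.*
2. *If $m\ge n$, then $C^{-1}(m/n)^{1/4}-C\le R^\star-\log_2\log_2n\le C(m/n)^{1/4}$.*
3. *If $m=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$ fixed, then $R^\star=\lceil\log_2\frac1{1-\alpha}\rceil$ for all large $n$.*

*Proof.* Here $A_R^2=n^{2^{-R}}$. By Corollary 8, the inequality $A_R/K^2\le2\sqrt{n/m}$ is sufficient for the target accuracy. The inequality $A_R/K^2\le C'\sqrt{n/m}$ is necessary, for some constant $C'$. Also, $K>1$ implies $A_R<8$.

For part 1, the condition $n^{2^{-R}}\le2n/m$ is sufficient. Whether or not $K=1$, it is necessary that $n^{2^{-R}}\le\max\{64,C'^2\}\,n/m\le(2n/m)^{O(1)}$. Taking logarithms twice proves the claim.

For part 2, let $J_\infty$ be the value of $J$ for all large $R$. It lies between $\log_2\log_2n-4$ and $\log_2\log_2n$. The choice $R=J_\infty+\lceil2(m/n)^{1/4}\rceil$ is sufficient. Conversely, suppose the necessary inequality holds. If $K>1$, then $R=J_\infty+K-1$ and $K^2\ge\sqrt{m/n}/C'$. If $K=1$, then both $A_R$ and $m/n$ are bounded, so $R\ge\log_2\log_2n-O(1)$.

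For part 3, fix $R$ and let $n\to\infty$. The sufficient inequality holds if $2^{-R}\le1-\alpha$, and the necessary one fails otherwise. ∎

*When the ideal method exists.* Suppose $m\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, and $n$ is large. The single-anchor variant with $R=\lceil\log_2(1/\epsilon)\rceil$ attains the centralized rate. It uses $O(N/m)$ vector operations per machine, $O(1)$ vectors of memory, and $O(1)$ averaging operations. These are the four requirements of Wang et al. (2017).

Conversely, by Corollary 9, a bounded number of rounds as $n\to\infty$ forces $m\le n^{1-\Omega(1)}$. This remains true with unlimited time and memory.

If polylogarithmic overheads are accepted, the threshold becomes $m\le n\,\mathrm{polylog}(n)$. Necessity is part 2 of Corollary 9. For sufficiency, run the protocol of Theorem 4 with a single anchor throughout. It has constant memory, at most $2R$ rounds, and parallel time $O(Kn)$.

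## 4 Discussion

For smooth convex learning, communication acts in two phases. During roughly the first $\log_2\log_2n$ rounds, each round takes the square root of the ratio between the excess risk and $H/n$. Afterwards, the risk falls quadratically in the number of additional rounds. Progress stops at the centralized rate, and no protocol with subexponential messages is faster in either phase.

Several questions remain.

- *Structured losses.* The samples in our lower bound are very large tables. Some largeness is unavoidable, since otherwise a machine could broadcast its dataset. Our upper bounds apply to least squares and logistic regression with bounded data, but our lower bound does not cover those losses.

- *Moderate dimension.* Theorem 7 needs a dimension of order at least $n^2$, up to factors involving $R$ and logarithms. We do not know the smallest dimension in which the rate holds.

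- *Running time for $m\gg n$.* The accelerated protocol takes parallel time $O(Kn)$. We do not determine the number of rounds needed when the time must be $O(n)$.

## Appendix A. Proofs of Lower Bounds

### A.1 Proof of Lemma 5

*Dimension.* There are $N_0\le2q\Lambda^{6R}$ vectors $\phi_{u,b}$. By Hoeffding's inequality and a union bound, normalized random sign vectors have the required inner products with positive probability once $d'>4\delta^{-2}\log N_0$. By (1) and Bertrand's postulate,
$$\log\Lambda\lesssim n\log(2n)+(R+1)\log(2mB).$$
Hence the total dimension $(R+1)Md'$ can be taken to be $O(n^2(R+1)^5\log(2mnB))$.

*Inner products.* We always have $|\langle\xi(u;z),v(u',c')\rangle|\le\theta$. The definitions also give the following three facts.

- **(V1)** If $z_u=(j,c'(j))$, then $\langle\xi(u;z),v(u,c')\rangle=\theta$. If in addition $j$ is uniform, then $\mathbb E\,\xi(u;z)=\theta\,v(u,c')$.
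- **(V2)** If $c'\ne c''$, then $\langle v(u,c'),v(u,c'')\rangle\le\frac14+\delta$.
- **(V3)** If $u\ne u'$, then $|\langle v(u,c'),v(u',c'')\rangle|\le\delta$ and $|\langle\xi(u;z),v(u',c'')\rangle|\le\theta\delta$.

*Weights.* We have $\sum_\ell s_\ell^2\le(K+\frac13)/(2K)\le1$. Put $\pi_\ell=s_\ell^2A_\ell$, so that $a_\ell s_\ell=\gamma\pi_\ell$.

Since $A_\ell=A_{\ell+1}^2$, the ratio $\pi_\ell/\pi_{\ell+1}$ equals $A_{\ell+1}/4\ge2$ for $\ell<J$, and equals $A_{\ell+1}\ge1$ for $\ell\ge J$. Thus $\pi_\ell$ is nonincreasing, and
$$\sum_{k\ge\ell}\pi_k\le(K+1)\pi_\ell\le2K\pi_\ell.$$
Moreover, $a_k^2=\gamma^2s_k^2A_{k-1}\le4\gamma^2\pi_{k-1}$ for $k\ge1$, and $\theta^2A_\ell\le1$ because $A\le n$. Therefore
$$\theta^2a_\ell^2\le\gamma^2\pi_\ell,\qquad\qquad\sum_{k>\ell}a_k^2\le8K\gamma^2\pi_\ell.\tag{3}$$

*Regularity.* Since $\|\psi_\ell\|\le1+\theta\le\sqrt2$, we have $\|g_p(z)\|\le\sqrt2\,\gamma A$. Let $f_1$ be the first term of (2). It is the Moreau envelope of a convex $\sqrt2\gamma A$-Lipschitz function, so it is convex, $\sqrt2\gamma A$-Lipschitz and $(H/2)$-smooth.

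The quadratic term has smoothness constant $\theta\gamma A_R/2\le H/2$, and its gradient has norm at most $\gamma A/2$ on $\mathcal W$. Since $2\gamma A\le\theta HA\le L$, Assumption 1 holds.

*A comparison point.* Fix $c$ and a table $z$ in the support of $\mathcal D_c$. Let $w^\circ\in\mathcal W$ have blocks $s_\ell\,v(c_{\le\ell+1})$, and let $g=g_{c_{\le R}}(z)$. We claim that every $p\in\mathcal C^R$ satisfies
$$\langle g_p,w^\circ\rangle+\frac2H\langle g-g_p,g\rangle\le-\frac12\theta\gamma\pi_R.\tag{4}$$

If $p=c_{\le R}$, then by (V1) only the last block contributes, and the left side equals $-\theta\gamma\pi_R$.

Otherwise, take $\ell<R$ with $p_{\le\ell}=c_{\le\ell}$ and $p_{\ell+1}\ne c_{\ell+1}$. The blocks before $\ell$ contribute zero to both inner products. Applying (V1) and (V2) to block $\ell$, and (V3) to the later blocks, gives
$$\langle g_p,w^\circ\rangle\le-\theta\gamma\pi_\ell\Big(\frac34-\delta\Big)+2\theta\delta\gamma\sum_{k>\ell}\pi_k\le-\frac58\theta\gamma\pi_\ell.$$

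For the second inner product, write $v=v(c_{\le\ell+1})$, $v'=v(p_{\le\ell+1})$ and $\xi=\xi(c_{\le\ell};z)$. Since $\langle v,\theta v-\xi\rangle=0$, block $\ell$ contributes
$$a_\ell^2\,\theta\,\langle v-v',\theta v-\xi\rangle=a_\ell^2\,\theta\,\langle v',\xi-\theta v\rangle\le2\theta^2a_\ell^2.$$
Each later block $k$ contributes at most $4a_k^2$. By (3) and the choice of $\gamma$,
$$\frac2H\langle g-g_p,g\rangle\le\frac2H(2+32K)\gamma^2\pi_\ell\le\frac{68K\gamma^2\pi_\ell}H=\frac18\theta\gamma\pi_\ell.$$
As $\pi_\ell\ge\pi_R$, this proves (4).

*The reduction.* Keeping only $g$ in the maximum in (2) gives
$$f_1(w;z)\ge\langle g,w\rangle-\|g\|^2/H.$$
Taking $x=w^\circ-2g/H$ in (2) and using (4) gives
$$f_1(w^\circ;z)\le-\tfrac12\theta\gamma\pi_R-\|g\|^2/H.$$

By (V1), all blocks of $\mathbb Eg$ vanish except the last, which equals $-\theta a_Rv(c)$. Subtract the two displays, take expectations, and restore the quadratic term. This yields
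$$F_c(w)-F_c(w^\circ)\ge\theta\gamma A_R\Big(-s_R\langle v(c),w^{(R)}\rangle+\frac{\|w^{(R)}\|^2}4+\frac{s_R^2}4\Big)=\theta\gamma\pi_R\Big(\Big\|\frac{w^{(R)}}{2s_R}-v(c)\Big\|^2-\frac34\Big).$$
Finally, $\theta\gamma\pi_R=\theta^2HA_R/(1088K^2)$ and $F_c(w^\circ)\ge\min_{\mathcal W}F_c$. ∎

### A.2 Proof of Theorem 6

By conditioning on the protocol's randomness, we may assume that it is deterministic.

For $h\in\{0,\dots,R+1\}$, let $\mu_c^h$ be the law of one machine's dataset $X$ when only the nodes $c_{\le0},\dots,c_{\le h-1}$ are planted and all other entries are uniform. We call $h$ the *depth*. This law depends only on $c_{\le h}$, and the true depth is $R+1$.

Let $X_u$ denote the $n$ entries of $X$ at node $u$. Planting a node multiplies the density of $X$ by at most $q^n=\Lambda$.

**Lemma 10 (One machine).** *Fix $r\in[R]$, the prefix $c_{\le r-1}$, and a function $S=S(X)$ with at most $2^{RB}$ values. Let $c_r,\dots,c_{R+1}$ be independent and uniform. For any depths $h,h'\ge r$, the laws of $S$ satisfy*
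$$\mathbb E_c\,\mathrm{TV}\big(\mu_c^h(S),\mu_c^{h'}(S)\big)\le\sqrt{RB}/\Lambda.$$

*Proof.* We first compare the depths $\ell$ and $\ell+1$, where $r\le\ell\le R$. Put $k=\ell-r+1$ and $u=c_{\le\ell}$. Let $Y$ be the part of $X$ at levels $0,\dots,\ell-1$. Let $\bar\mu=\mu_c^{r-1}$, which is a fixed measure.

The conditional law of $X$ given $Y$ is the same under $\mu_c^\ell$ and $\bar\mu$. Its conditional law given $(Y,X_u)$ is the same under $\mu_c^{\ell+1}$ and $\bar\mu$. Also, $Y$ has the same law under $\mu_c^\ell$ and $\mu_c^{\ell+1}$. By convexity of total variation,
$$\mathrm{TV}\big(\mu_c^{\ell+1}(S),\mu_c^\ell(S)\big)\le\mathbb E_{\mu_c^{\ell+1}}\mathrm{TV}\big(\bar\mu(S\mid Y,X_u),\ \bar\mu(S\mid Y)\big).$$
The measure $\mu_c^{\ell+1}$ plants $k+1$ more nodes than $\bar\mu$. Changing measure, and then using the inequalities of Pinsker and Jensen, bounds the right side by
$$\Lambda^{k+1}\sqrt{I_{\bar\mu}(S;X_u\mid Y)/2}.$$

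Under $\bar\mu$, the variables $X_{u'}$ at level $\ell$ are independent given $Y$. Hence the informations $I_{\bar\mu}(S;X_{u'}\mid Y)$ sum to at most the entropy of $S$, which is at most $RB\log2$. The node $u$ is uniform among $\Lambda^{6k}$ of these nodes. Averaging over $c$ and applying Jensen's inequality again gives the bound $0.6\sqrt{RB}\,\Lambda^{1-2k}$.

Summing over $k\ge1$ and using $\Lambda\ge24$ proves the lemma. ∎

For a depth vector $\mathbf h=(h_1,\dots,h_m)$, let $P_c^{\mathbf h}=\bigotimes_i\mu_c^{h_i}$ be the law of the datasets $X^1,\dots,X^m$. Let $\Pi_r$ be the transcript of the first $r$ rounds.

We use the *rectangle property*: the inputs that produce a given value of $\Pi_r$ form a product set. Given $\Pi_r$, the datasets therefore remain independent under $P_c^{\mathbf h}$. In addition, the conditional law of $X^i$ does not depend on the depths of the other machines.

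**Lemma 11 (One level per round).** *For $0\le r\le R$, let*
$$\Delta_r=\max_{\mathbf h,\mathbf h'\in\{r,\dots,R+1\}^m}\mathbb E_c\,\mathrm{TV}\big(P_c^{\mathbf h}(\Pi_r),P_c^{\mathbf h'}(\Pi_r)\big).$$
*Then $\Delta_r\le(2m)^r\sqrt{RB}/\Lambda$.*

*Proof.* Clearly $\Delta_0=0$. Let $r\ge1$, and suppose first that $\mathbf h$ and $\mathbf h'$ differ only at machine $i$. Let $S$ consist of $\Pi_{r-1}$ and the message of machine $i$ in round $r$. By the rectangle property, the other messages of round $r$ have the same conditional law given $S$ under both measures. It suffices to compare the laws of $S$.

In both $\mathbf h$ and $\mathbf h'$, lower the depths of all machines other than $i$ to $r-1$. This leaves the conditional law of $S$ given $\Pi_{r-1}$ unchanged. Each of the two modifications therefore changes the law of $S$ by at most $\Delta_{r-1}$, on average over $c$.

After the modifications, the other datasets have a common law that depends only on $c_{\le r-1}$. Condition on these datasets and on $c_{\le r-1}$. The codewords $c_r,\dots,c_{R+1}$ are still independent and uniform. Moreover, $S$ is now a fixed function of $X^i$. It is determined by the $r$ messages of machine $i$, so it takes at most $2^{rB}$ values. Lemma 10 bounds the remaining distance by $\sqrt{RB}/\Lambda$.

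For general $\mathbf h$ and $\mathbf h'$, change one machine at a time. This gives
$$\Delta_r\le m\big(2\Delta_{r-1}+\sqrt{RB}/\Lambda\big).$$
The lemma follows because $m\sum_{k<r}(2m)^k\le(2m)^r$. ∎

*Completing the proof of Theorem 6.* Projecting $\hat v$ onto the unit ball does not increase its error. We may thus assume that $\|\hat v-v(c)\|^2\le4$.

Lower the depths of machines $2,\dots,m$ from $R+1$ to $R$. By Lemma 11, the rectangle property and (1), the joint law of $(c,\Pi_R,X^1)$ changes by at most $1/128$ in total variation. The expected squared error changes by at most $1/32$.

In the modified experiment, condition on $u=c_{\le R}$ and on all the datasets. Then $c_{R+1}$ is uniform among the codewords that agree with the at most $n$ symbols in $X_u^1$. In particular, each unobserved coordinate is uniform on $\mathbb F_q$.

Since $\|q^{-1}\sum_b\phi_{u,b}\|^2\le1/q+\delta$, the conditional mean of $v(c)$ has squared norm at most
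$$\frac nM+\frac1q+\delta\le\frac1{24}+\frac1{24}+\frac1{32}<\frac18.$$
As $\|v(c)\|=1$, every estimator has expected squared error at least $7/8$ in this experiment. In the original experiment, the error is at least $7/8-1/32=27/32$. ∎

## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Lemma 2

Write the update direction as $G_t=\nabla F(y_t)+e+\chi_t$. Given $e$ and the past, $\chi_t$ has mean zero. Define
$$D_t=\frac1k\sum_{i=1}^k\big[F(x_i)-F(y_t)-\langle\nabla F(y_t),x_i-y_t\rangle\big]\ge0.$$
Any convex $H$-smooth function $\varphi$ on $\mathbb R^d$ satisfies
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2H\big[\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big]$$
(Nesterov, 2004, Theorem 2.1.5). Applying this to each $f(\cdot;z)$ shows that $\mathbb E\|\chi_t\|^2\le2H\,\mathbb ED_t$.

Let $V_t=\|w_t-w_\star\|^2$. Smoothness, the projection inequality and Young's inequality give, in that order,
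$$\begin{aligned}
F(y_{t+1})&\le F(y_t)+\tau\langle\nabla F(y_t),w_\star-w_t\rangle+\tau\langle G_t-\chi_t-e,\ w_{t+1}-w_\star\rangle+\tfrac{H\tau^2}2\|w_{t+1}-w_t\|^2,\\
\langle G_t,w_{t+1}-w_\star\rangle&\le\tfrac1{2\eta}\big(V_t-V_{t+1}-\|w_{t+1}-w_t\|^2\big),\\
-\langle\chi_t,w_{t+1}-w_\star\rangle&\le-\langle\chi_t,w_t-w_\star\rangle+\eta\|\chi_t\|^2+\tfrac1{4\eta}\|w_{t+1}-w_t\|^2.
\end{aligned}$$
Since $\tau(w_\star-w_t)=(1-\tau)(\bar x-y_t)+\tau(w_\star-y_t)$, convexity gives
$$F(y_t)+\tau\langle\nabla F(y_t),w_\star-w_t\rangle\le F_\star+(1-\tau)(\Phi-D_t).$$

Combine these four inequalities and take expectations. The condition $2\eta H\tau\le1-\tau$ makes the coefficients of $\|w_{t+1}-w_t\|^2$ and of $D_t$ nonpositive. Hence
$$\mathbb EF(y_{t+1})-F_\star\le(1-\tau)\Phi+\frac\tau{2\eta}\mathbb E(V_t-V_{t+1})-\tau\,\mathbb E\langle e,w_{t+1}-w_\star\rangle.\tag{5}$$

To bound the last term, let $w_t'$ be the iterates obtained from the same samples and indices with $e$ replaced by zero. They are independent of $e$, so $\mathbb E\langle e,w_t'-w_\star\rangle=0$.

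The map $w\mapsto w-\eta\nabla f((1-\tau)\bar x+\tau w;z)$ is a gradient step on a convex $H\tau$-smooth function, with step size at most $2/(H\tau)$. It is therefore non-expansive, and so is the projection. Consequently $\|w_t-w_t'\|\le\min\{2,\ t\eta\|e\|\}$, which gives
$$|\mathbb E\langle e,w_{t+1}-w_\star\rangle|\le\min\{2\sigma,\ \eta\nu\sigma^2\}.$$
Averaging (5) over $t$ and using the convexity of $F$ completes the proof. ∎

### B.2 Proof of Theorem 3

Each machine uses $\nu_0+2\sum_{r=1}^R\nu_r\le n$ samples and evaluates at most two gradients per sample. Put $\kappa_r=2^{R-r}$, so that $\nu_r\ge n/(8\kappa_r)$.

Let $\Phi_r$ be the largest expected excess risk among the machines' rounded points after stage $r$. We prove by induction that
$$\Phi_r\le64\kappa_r\Big(\frac{HA_r}n+\zeta\Big).\tag{6}$$
Rounding a point adds at most $L\rho\le\zeta$ to its risk.

Projected SGD with the stated step size has expected excess risk at most $L/\sqrt{\nu_0}$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Since $L/\sqrt n=HA_0/n$, this proves (6) for $r=0$.

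For $r\ge1$, condition on everything before stage $r$. The reported gradients are independent and unbiased, so Lemma 2 applies with
$$\sigma^2=\frac{2L^2}{m\nu_r}\le16\kappa_r\zeta^2.$$
We also have $\|w_0-w_\star\|\le1$ and $\tau_r/(2\eta_r\nu_r)\le4HA_r/\nu_r$. Hence
$$\Phi_r\le\frac{\Phi_{r-1}}{4A_r}+32\kappa_r\frac{HA_r}n+9\kappa_r\zeta.$$
Recall that $\kappa_{r-1}=2\kappa_r$, $A_{r-1}=A_r^2$ and $A_r\ge1$. By the induction hypothesis, the first term is at most $32\kappa_r(HA_r/n+\zeta)$. This proves (6), and the case $r=R$ is the theorem.

For the single-anchor variant, the same argument applies with $k=1$ and the same $\sigma$. Each machine stores only the anchor, $\hat g$, the current iterate and a running sum. ∎

### B.3 Proof of Theorem 4

If $J\ge1$, then $n\ge A\ge8^{2^J}\ge2^{J+2}$. So Theorem 3 always applies with $J$ rounds. This proves the claim when $J=R$.

Suppose now that $J<R$, so that $A_J<64$. Run Algorithm 1 for $J$ rounds on $\lceil m/2\rceil$ machines. One of them then holds a point $x$ with expected excess risk $\Psi_0\lesssim H/n+\zeta$. Set $w=0$ and
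$$T=\min\{\lfloor(K-1)/2\rfloor,\ \lfloor m/4\rfloor\}.$$
We show that $2T\le R-J$ further rounds give an expected excess risk
$$\Psi_T\lesssim\frac H{n(T+3)^2}+\zeta.\tag{7}$$

This bound suffices. If $T=\lfloor(K-1)/2\rfloor$, then $T+3\ge K/2$, and we use $A_R\ge1$. If $T=\lfloor m/4\rfloor$, the first term is at most $16H/(nm^2)\le16\zeta$, because $H\le L\sqrt n$.

For $T=0$, (7) already holds. For $T\ge1$, choose among the unused machines $T$ *workers* and $T$ *groups* of $\lfloor m/(4T)\rfloor$ machines, all disjoint. Let $\lambda=4H/n+T^2\zeta$. For $t=1,\dots,T$, do the following.

1. The machine holding $(x,w)$ broadcasts this pair.
2. Each machine in group $t$ broadcasts its average gradient at $x$.
3. Worker $t$ runs an epoch from $w$, with the single anchor $x$ and with $\hat g$ equal to the mean of these reports. Its parameters are $\tau_t=2/(t+3)$, $\eta_t=1/(\lambda n\tau_t)$ and $\nu=n$. The rounded outputs $(x^+,w^+)$ become the new $(x,w)$.

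We label the last worker as machine 1. It outputs $x$.

Lemma 2 applies because $\tau_t\le1/2$ and $\lambda n\ge4H$. Each group has at least $m/(8T)$ machines, so we may take $\sigma^2=16T\zeta^2$.

Let $\Psi_t=\mathbb EF(x)-F_\star$ and $U_t=\mathbb E\|w-w_\star\|^2$ after iteration $t$. Rounding changes these quantities by at most $L\rho$ and $4\rho$, respectively. Hence
$$\Psi_t\le(1-\tau_t)\Psi_{t-1}+\frac{\lambda\tau_t^2}2\big(U_{t-1}-U_t+4\rho\big)+\frac{\sigma^2}\lambda+L\rho.$$
Multiply by $(t+3)^2$, use $(t+3)^2(1-\tau_t)\le(t+2)^2$, and sum over $t$. Since $U_0\le1$ and $4T\rho\le1$,
$$\Psi_T\le\frac{9\Psi_0+4\lambda}{(T+3)^2}+\frac{T\sigma^2}\lambda+TL\rho\le\frac{9\Psi_0+4\lambda}{(T+3)^2}+17\zeta.$$
This proves (7). ∎
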